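# When Can Reference Adaptation Overcome Output Constraints in Iterative Learning Control?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-adapting iterative learning control (RAILC) protects an output constraint by scaling the learning step. We determine when such scaling can also complete the learning task. The setting is a noise-free linear plant whose unfiltered learning law is asymptotically stable, with a scalar Q-filter $q\in(0,1]$. The least achievable output peak is the peak of a matrix-exponential curve if $q=1$, and of a resolvent curve if $q<1$. For $q<1$, an online rule that knows only a norm bound succeeds whenever the output limit exceeds this peak. For $q=1$, no deterministic online rule does. For loops that contract in the maximum norm, we obtain sharp worst-case constraint margins. For stable, causal, time-invariant loops started from rest, we obtain the exact exponential growth rate of the least peak in the trial length. Forgetting replaces a positive-real condition by a Nyquist condition.

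## 1. Introduction

Iterative learning control (ILC) improves a feedforward input over repeated trials (Bristow et al., 2006). Even when the first and the final output are admissible, the trials in between may violate an output constraint. Meindl et al. (2020) address this with RAILC, which moves the reference only part of the way from the last output towards the desired trajectory. They prove that the next trial is safe whenever their step-size problem has a solution, and leave general solvability open.

A small step, however, might only postpone a violation. This paper asks: **for which plants and constraints is there any sequence of adapted references that is safe and completes the learning, and can it be found without a model?**

Related work falls into two groups. The first enforces constraints by optimization, using a known uncertainty set (Liao-McPherson et al., 2022) or sufficiently rich data (Zhang et al., 2024). The second modifies the learning law. Owens and Feng (2003) optimize a scalar gain at each trial, and Naniwa and Arimoto (1992) use a forgetting factor for robustness. Closest to our question, Singler and Bristow (2011) show by pseudospectral analysis that lowering the gain can reduce transient growth; see also Bristow and Singler (2011). To our knowledge, the best transient over all gain schedules has not been determined.

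We determine it for noise-free linear plants with a scalar Q-filter, assuming that the unfiltered law is asymptotically stable. The answer can jump when an arbitrarily small amount of forgetting is introduced. For example, consider loops that start from rest and contract by a factor $1/2$ in the maximum norm. In the worst case, the output limit must exceed the peak of the reference by 50% for conventional ILC. Without a Q-filter, the original RAILC rule needs 28.6% and the best schedule needs 12.5%. With any forgetting factor $q<1$, a slightly modified RAILC rule needs no margin. The price is a residual error of order $1-q$ and, in the worst case, a number of trials of order $1/(1-q)$.

Sections 2–4 give the notation, the scheme and the problem. Section 5 computes the least peak and gives a rule that attains it. Section 6 derives sharp margins, and Section 7 treats long trials. Section 8 contains examples, and Section 9 concludes.

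## 2. Notation

Let $\|\cdot\|$ denote the maximum norm and its induced matrix norm. The spectral radius is $\rho(\cdot)$, and $\overline{\operatorname{conv}}$ is the closed convex hull. The index $j\ge0$ counts trials, each of which has $N$ samples.

## 3. Lifted RAILC in Brief

Consider the lifted plant $y_j=Pu_j+d$ with regular $P\in\mathbb R^{N\times N}$, a desired trajectory $r$, and the error $e_j=r-y_j$. RAILC replaces $r$ by $r_j=y_j+a_je_j$ with $a_j\in[0,1]$, which gives

$$u_{j+1}=Q(u_j+a_jLe_j).\tag{1}$$

Conventional ILC is the case $a_j\equiv1$. We measure inputs from a known safe input, so that $u_0=0$ and $y_0=d$. With $F:=PQP^{-1}$ and $G:=PL$, the law (1) becomes

$$y_{j+1}=(I-F)y_0+F(y_j+a_jGe_j).\tag{2}$$

Meindl et al. (2020) choose the largest $a_j\in[0,1]$ such that

$$\|y_j+a_je_j\|+a_j\gamma_\infty\|e_j\|+\bar\epsilon\le y_{\max}.\tag{3}$$

Here $\gamma_\infty=\|F(I-G)\|$, and $\bar\epsilon$ bounds the effect of the Q-filter, with $\bar\epsilon=0$ if $Q=I$.

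## 4. Problem Formulation

The following two assumptions hold throughout.

**Assumption 1.** The first trial satisfies $\|y_0\|<y_{\max}$.

**Assumption 2.** Whenever $Q=qI$ with $q\in(0,1]$, the unfiltered law is asymptotically stable, i.e., $\rho(I-G)<1$.

Under Assumption 2, the eigenvalues of $G$ have positive real parts, and $\rho(I-aG)<1$ for all $a\in(0,1]$. Let $y_\infty$ be the limit of conventional ILC with the given Q-filter.

**Definition 1.** A *schedule* is a sequence $(a_j)$ in $[0,1]$. It is *safe* if $\|y_j\|\le y_{\max}$ for all $j$, and *successful* if $y_j\to y_\infty$. The *least peak* is

$$\Pi:=\inf\Big\{\sup_j\|y_j\| \;:\; (a_j)\text{ successful}\Big\}.$$

The schedules in this infimum may use full knowledge of the plant. A safe and successful schedule exists if $y_{\max}>\Pi$, and none exists if $y_{\max}<\Pi$.

Two curves from $y_0$ towards $r$ will describe $\Pi$:

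$$\phi(t):=r-\exp(-tG)e_0,\qquad \psi(\tau):=r-(I+\tau G)^{-1}e_0,\qquad t,\tau\ge0.$$

For $Q=qI$ with $q<1$, the equilibrium of (2) under a constant gain $a$ is $\psi(qa/(1-q))$. Hence

$$y_\infty=\psi(\bar\tau),\qquad \bar\tau:=\frac{q}{1-q},$$

and the residual error is $O(1-q)$ as $q\to1$. For $Q=I$, we have $y_\infty=r=:\psi(\infty)$.

The constructive results for $q<1$ also cover non-scalar filters of the following kind.

**Assumption 3** (used only where stated). There are $q\in(0,1)$ and $Y<y_{\max}$ such that $\|F\|\le q$ and $\|(I-F)y_0\|\le(1-q)Y$.

For $Q=qI$ with $q<1$, this holds with $Y=\|y_0\|$.

## 5. The Least Achievable Peak

Consider first the case without forgetting. For a constant positive gain, the inclusion below is the uniformization formula of Jensen (1953). It turns out to hold for arbitrary gains of either sign.

**Proposition 1.** Let $Q=I$, and let the $a_j$ be any real numbers for which $y_j\to r$. Then $\phi(t)\in\overline{\operatorname{conv}}\{y_j\}$ for all $t\ge0$. Moreover,

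$$\Pi=\sup_{t\ge0}\|\phi(t)\|.$$

*Proof.* Suppose that the inclusion fails at $t_0$. By separation, there is a vector $c$ with

$$c^T\exp(-t_0G)e_0>\beta:=\sup_jc^Te_j,$$

and $\beta\ge0$ because $e_j\to0$. Put $f_j(t):=c^T\exp(-tG)e_j$ and $V_j:=\sup_{t\ge0}f_j(t)$. Since $e_{j+1}=(I-a_jG)e_j$,

$$f_{j+1}=f_j+a_jf_j'.$$

Assume $V_j>\beta$. As $f_j(0)\le\beta$ and $f_j(t)\to0$, the supremum is attained at some $t>0$. There $f_j'(t)=0$, so $V_{j+1}\ge f_{j+1}(t)=V_j$. By induction, $V_j\ge V_0>0$ for all $j$, which contradicts $e_j\to0$. This proves the inclusion, and hence $\Pi\ge\sup_t\|\phi(t)\|$.

For the converse, take an induced norm in which $I-G$ has norm $\theta<1$. For $a\in(0,1]$, both $I-aG$ and $\exp(-aG)$ have norm at most $\exp(-a(1-\theta))$, and they differ by $O(a^2)$. By telescoping, their $j$-th powers differ by

$$O\big(ja^2\exp(-(j-1)a(1-\theta))\big)=O(a),$$

uniformly in $j$. The constant schedule $a_j\equiv a$ is therefore successful, with peak at most $\sup_t\|\phi(t)\|+O(a)$. ∎

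With forgetting, the obstruction is $\psi$. Neu and Rosasco (2018) and Wu et al. (2020) write Tikhonov-regularized solutions as averages of gradient iterates. The next result extends that idea to nonsymmetric $G$ and to every law that combines past errors with nonnegative weights.

**Proposition 2.** Let $\rho(I-G)<1$ and

$$u_{j+1}=L\sum_{i=0}^jc_{ji}e_i,\qquad c_{ji}\ge0.\tag{4}$$

If $y_j\to\psi(\tau_1)$ for some $\tau_1\in(0,\infty]$, then $\psi(\tau)\in\overline{\operatorname{conv}}\{y_j\}$ for all $\tau\in[0,\tau_1]$.

*Proof.* The endpoint $\tau_1$ is immediate, so let $\tau<\tau_1$. Put $x_j:=y_j-y_0$. Then

$$x_{j+1}=\sum_{i\le j}c_{ji}Ge_i,\qquad (I+\tau G)(\psi(\tau)-y_j)=\tau Ge_j-x_j.$$

If the claim fails, there is a vector $c$ with $c^T(\psi(\tau)-y_j)\ge1$ for all $j$. With $\ell^T:=c^T(I+\tau G)^{-1}$, this reads

$$\tau\,\ell^TGe_j\ge1+\ell^Tx_j.\tag{5}$$

We have $x_0=0$. If $\ell^Tx_i\ge0$ for all $i\le j$, then (5) gives $\ell^TGe_i>0$ for all $i\le j$, and so $\ell^Tx_{j+1}\ge0$. Thus the limit $x_\infty$ satisfies $\ell^Tx_\infty\ge0$.

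Finally, $Ge_j\to x_\infty/\tau_1$, where $1/\infty:=0$. Passing to the limit in (5) gives $(\tau/\tau_1)\ell^Tx_\infty\ge1+\ell^Tx_\infty$, which is impossible. ∎

RAILC with $Q=qI$ has the form (4) with $c_{ji}=q^{j-i+1}a_i$. The form also includes trial-varying forgetting and positive momentum terms.

Next, we attain this bound online. As in reference governors (Garone et al., 2017), the idea is to move slowly along a curve of equilibria. Forgetting supplies a safe fallback, since $a_j=0$ pulls the output towards $y_0$. The rule needs only a number $\Gamma\ge\|F\|+\|FG\|$, which may be arbitrarily conservative.

**Algorithm 1.** Set $a_{-1}:=0$ and $y_{-1}:=y_0$. After trial $j$, let $\tilde a_j:=\min\{1,\,a_{j-1}+1/(j+1)\}$. If

$$\|y_j\|+\Gamma\big(\|y_j-y_{j-1}\|+(\tilde a_j-a_{j-1})\|e_j\|\big)\le y_{\max},\tag{6}$$

set $a_j:=\tilde a_j$. Otherwise, set $a_j:=0$.

**Proposition 3.** Under Assumption 3, Algorithm 1 is safe. Suppose also that $\rho(F(I-aG))<1$ for all $a\in[0,1]$, and let $y^*(a)$ be the equilibrium of (2) for the constant gain $a$. If

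$$\eta:=y_{\max}-\max_{a\in[0,1]}\|y^*(a)\|>0,$$

then $a_j=1$ from some trial $J$ on, so the algorithm is successful. For a fixed loop and fixed $\Gamma$, one has $J=O(\eta^{-1}\log\eta^{-1})$ as $\eta\to0$.

*Proof.* Subtracting two consecutive instances of (2) gives

$$y_{j+1}-y_j=F(I-a_{j-1}G)(y_j-y_{j-1})+(a_j-a_{j-1})FGe_j,$$

which also holds for $j=0$. Hence (6) implies $\|y_{j+1}\|\le y_{\max}$. If (6) fails, then (2) gives $\|y_{j+1}\|\le(1-q)Y+q\|y_j\|$. Safety follows by induction.

Let $c,\lambda,\Delta_0$ be the constants of Lemma 1 in Appendix A. For integers $T,K\ge1$, put

$$\omega:=2c\lambda^Ty_{\max}+cT/K.$$

Choose first $T$ and then $K$ such that $T/K\le\Delta_0$ and

$$(1+2\Gamma)\,\omega+\Gamma(y_{\max}+\|r\|)/K\le\eta.\tag{7}$$

This is possible with $T=O(\log\eta^{-1})$ and $K=O(T/\eta)$.

If (6) fails at some trial in $[K,K+T]$, let $k$ be such a trial. Then $a_k=0$, and all gains on $[k,k+T]$ lie in $[0,T/K]$. Otherwise, let $k:=K$. In both cases, consecutive gains on $[k,k+T]$ differ by at most $T/K$.

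Suppose that $n$ is the first trial after $k+T$ at which (6) fails. Then consecutive gains on $[k,n-1]$ differ by at most $T/K$. Lemma 1 gives

$$\|y_m-y^*(a_{n-1})\|\le\omega\qquad\text{for }m=n-1,\ n.$$

For $m=n$, the lemma is applied with $a_n$ replaced by $a_{n-1}$, which does not affect $y_n$. Thus $\|y_n\|\le y_{\max}-\eta+\omega$ and $\|y_n-y_{n-1}\|\le2\omega$. By (7), the test (6) holds at trial $n$, a contradiction.

Hence no test fails after trial $K+2T$. Summing the increments $1/(j+1)$ shows that $a_j=1$ for $j\ge3(K+2T+2)$. ∎

**Proposition 4.** Let $Q=qI$ with $q<1$. Then

$$\Pi=\max_{0\le\tau\le\bar\tau}\|\psi(\tau)\|.$$

Algorithm 1 is safe and successful whenever $y_{\max}>\Pi$. If $y_{\max}<\Pi$, no law of the form (4) converges safely to $y_\infty$.

*Proof.* Proposition 2 gives the lower bound and the last statement. The spectral condition of Proposition 3 follows from Assumption 2, and $y^*([0,1])=\psi([0,\bar\tau])$. Applying Proposition 3 with any $y_{\max}>\max_{[0,\bar\tau]}\|\psi\|$ gives the rest. ∎

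Since $\psi(\tau)=\int_0^\infty\exp(-t)\,\phi(\tau t)\,dt$, forgetting never increases the least peak. The next two sections quantify how much it can decrease it.

## 6. Sharp Constraint Margins

We return to the largest-step rule of RAILC. In addition to Assumption 3, suppose that

$$\|F(I-G)\|\le q\gamma,\qquad \|(I-F)e_0\|\le(1-q)E,\qquad \|r\|\le y_{\max},\tag{8}$$

with $\gamma\in(0,1)$. For $Q=qI$, the first two conditions hold if $\|I-G\|\le\gamma$ and $E=\|e_0\|$. Define

$$\mu:=1-\gamma,\qquad s:=y_{\max}-Y,\qquad h:=y_{\max}-\|r\|,$$

and, again with $\bar\tau=q/(1-q)$,

$$\delta:=\min_{0<\tau\le\bar\tau}\frac{(s+h\tau)(1+\mu\tau)}{\gamma\tau}-E.$$

**Algorithm 2.** Choose the largest $a_j\in[0,1]$ such that

$$(1-q)Y+q\|y_j+a_je_j\|+q\gamma a_j\|e_j\|\le y_{\max}.\tag{9}$$

For $q=1$ and $\gamma=\gamma_\infty$, this is the rule (3) with $Q=I$. For $q<1$, it takes into account that the filter shrinks the output.

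**Proposition 5.** Under Assumption 3 and (8), condition (9) is solvable at every trial, and Algorithm 2 is safe. If $\delta>0$, then $a_j<1$ on at most $E/((1-q)\delta)$ trials, and the algorithm is successful. Whatever the value of $q<1$, one has $\delta>0$ if

$$\sqrt{\gamma E}<\sqrt h+\sqrt{(1-\gamma)s}.\tag{10}$$

*Proof.* By (2), $y_{j+1}=(I-F)y_0+Fr_j-a_jF(I-G)e_j$. The left side of (9) therefore bounds $\|y_{j+1}\|$. If $\|y_j\|\le y_{\max}$, the choice $a_j=0$ satisfies (9). This proves solvability and safety.

Put $\tau_j:=qa_j/(1-q)$. From $e_{j+1}=(I-F)e_0+F(I-a_jG)e_j$, we obtain

$$\|e_{j+1}\|\le(1-q)E+q(1-\mu a_j)\|e_j\|=\|e_j\|+(1-q)\big(E-(1+\mu\tau_j)\|e_j\|\big).\tag{11}$$

Let $E_*:=E/(1+\mu\bar\tau)$. If $a_j=1$, then (11) reads

$$\|e_{j+1}\|-E_*\le q\gamma(\|e_j\|-E_*).$$

If $a_j<1$, then (9) holds with equality. Inserting $\|y_j+a_je_j\|\le y_{\max}-a_jh$ gives $s+h\tau_j\le\gamma\tau_j\|e_j\|$. Hence $\tau_j>0$ and $(1+\mu\tau_j)\|e_j\|\ge E+\delta$. For $\delta>0$, it follows that

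$$\|e_j\|>E_*,\qquad \|e_{j+1}\|\le\|e_j\|-(1-q)\delta.\tag{12}$$

In both cases, $\max\{\|e_j\|,E_*\}$ does not increase. It is initially at most $E$, because $(1-q)\|e_0\|\le\|(I-F)e_0\|$.

If $j<j'$ are successive trials with gain below one, then $E_*<\|e_{j'}\|\le\max\{\|e_{j+1}\|,E_*\}$, so $\|e_{j'}\|\le\|e_{j+1}\|$. The decrements in (12) therefore add up, which bounds their number by $E/((1-q)\delta)$. Afterwards, the iteration is conventional ILC with rate $q\gamma<1$.

The last claim follows from

$$\inf_{\tau>0}\frac{(s+h\tau)(1+\mu\tau)}{\tau}=\big(\sqrt h+\sqrt{\mu s}\big)^2.\tag{13}$$

∎

The condition $\delta>0$ is sharp. Consider the two-sample *test loop*

$$G_\gamma:=\begin{bmatrix}1-\gamma&0\\ \gamma&1\end{bmatrix},\qquad r=\begin{bmatrix}R\\R\end{bmatrix},\qquad y_0=\begin{bmatrix}R-E\\Y\end{bmatrix},\tag{14}$$

where $R,Y\ge0$ and $|R-Y|\le E\le R+Y$. These are just the triangle inequalities. The loop satisfies $\|I-G_\gamma\|=\gamma$, $\|r\|=R$, $\|y_0\|=Y$ and $\|e_0\|=E$.

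**Proposition 6.** Let $Q=qI$ with $q<1$. If $\delta<0$, no schedule, and no law of the form (4), converges safely to $y_\infty$ on the loop (14).

*Proof.* Solving the triangular system for the second component of $\psi$ gives

$$y_{\max}-\psi_2(\tau)=\frac1{1+\tau}\Big(s+h\tau-\frac{\gamma\tau E}{1+\mu\tau}\Big).$$

If $\delta<0$, this is negative for some $\tau\le\bar\tau$, and Proposition 2 applies. ∎

To compare the schemes, let $\mathcal C_\gamma$ be the class of loops of any length with $\|I-G\|\le\gamma$, $y_0=0$ and $\|r\|=1$. Let $y_{\max}=1+h$. A scheme has *margin* $h^*$ if it is safe and successful on all of $\mathcal C_\gamma$ for $h>h^*$, and fails on some member for $0\le h<h^*$.

**Proposition 7.** For $\gamma\in(0,1)$, the margins are as follows.

(a) Conventional ILC with $Q=I$ has margin $h_a=\gamma$.

(b) The rule (3) with $Q=I$ and $\gamma_\infty=\gamma$ has margin

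$$h_b=\frac{2\gamma^2}{1+2\gamma-\gamma^2}.$$

(c) The best schedule with $Q=I$ has margin

$$h_c=\gamma\Big(\frac{1-\gamma}2\Big)^{(1-\gamma)/\gamma}.$$

(d) Let

$$h_d=\frac1\gamma\Big(\max\big\{0,\,1-\sqrt{2(1-\gamma)}\big\}\Big)^2.$$

If $h>h_d$, or if $h=0$ and $\gamma\le1/2$, Algorithm 2 with $Q=qI$ is safe and successful on $\mathcal C_\gamma$ for every $q<1$. If $0\le h<h_d$ and $q<1$ is close enough to one, no schedule is.

*Proof.* All lower bounds use the test loop with $R=E=1$ and $Y=0$.

(a) We have $\|y_j\|\le1+\gamma^j$, and the test loop has $y_1=(\mu,1+\gamma)^T$.

(b) If $h\ge\gamma$, all gains equal one. Otherwise, $a_0=(1+h)/(1+\gamma)$ and $\|e_1\|\le1-\mu a_0$. The inequality $\gamma(1-\mu a_0)\le h$ is equivalent to $h\ge h_b$. When it holds, $a_j=1$ for all $j\ge1$.

For $h<h_b$, the test loop has $y_1=(\mu a_0,1+h)^T$ and $e_1=(1-\mu a_0,-h)^T$. At trial 1, the left side of (3) is at least

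$$1+h+a_1\big(\gamma(1-\mu a_0)-h\big),$$

which forces $a_1=0$. The output then stays at $y_1\ne r$ forever.

(c) With $M:=I-G$,

$$\phi(t)=(1-\exp(-t))\,r-\exp(-t)\sum_{k\ge1}\frac{t^kM^kr}{k!}.$$

Therefore $\|\phi(t)\|\le1+f(t)$, where

$$f(t):=\exp(-\mu t)-2\exp(-t).$$

On the test loop, $M^kr=\gamma^k(1,-1)^T$ for $k\ge1$, so $\phi_2=1+f$. The maximum of $f$ is attained where $\exp(-\gamma t)=\mu/2$, and it equals $h_c$. Proposition 1 gives the claim.

(d) Here $E=1$ and $s=1+h$. If $\gamma\le1/2$, then $\delta>0$ for all $h\ge0$, because $(1+\mu\tau)/(\gamma\tau)>1$.

Let $\gamma>1/2$. Then $1+h_d=(\sqrt2-\sqrt\mu)^2/\gamma$, so $\sqrt{h_d}+\sqrt{\mu(1+h_d)}=\sqrt\gamma$. Hence (10) holds for $h>h_d$. For $h<h_d$, equation (13) gives $\delta<0$ once $\bar\tau$ is large. Propositions 5 and 6 complete the proof. ∎

Part (b) shows that the original rule can deadlock for arbitrarily small $\gamma_\infty$, although (3) remains solvable. The convergence analysis of Meindl et al. (2020) needs $\|F(I-a_jG)\|<1$, which fails when $Q=I$ and $a_j=0$.

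The test loop also shows that Algorithm 1 has no counterpart without forgetting.

**Proposition 8.** Let $Q=I$, $0<h<1$ and $y_{\max}=1+h$. Consider a deterministic rule that computes $a_j$ from $r$, $y_{\max}$ and $y_0,\dots,y_j$. There is a loop with $\|I-G\|<1$ and $\Pi<y_{\max}$ on which the rule is unsafe or unsuccessful.

*Proof.* Use the test loops with $R=E=1$ and $Y=0$. The function $h_c(\gamma)=\max f$ is continuous and strictly increasing from 0 to 1. Let $h_c(\gamma_*)=h$.

Until its first nonzero gain $a$, the rule sees the same data for all $\gamma$. Hence $a$ does not depend on $\gamma$. If there is no such gain, the rule is unsuccessful. After this step, the exponential curve started from the current output has second component $1+f+af'$.

For $\gamma=\gamma_*$, the maximizer $t_*>0$ of $f$ satisfies $f(t_*)=h$, $f'(t_*)=0$ and $f''(t_*)<0$. Thus $f+af'$ has value $h$ and nonzero slope at $t_*$, so it exceeds $h$ at some $t_1>0$. By continuity, this remains true for some $\gamma<\gamma_*$.

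For that loop, $\Pi=1+h_c(\gamma)<y_{\max}$. By Proposition 1, no continuation after the step $a$ is both safe and successful. ∎

**Remark (the cost in trials).** The factor $1/(1-q)$ in Proposition 5 cannot be removed. Let $\max\{h,\varepsilon\}<h_c$, and let a safe schedule with $Q=qI$, $q<1$, reach $\|e_n\|\le\varepsilon$ on the test loop in $\mathcal C_\gamma$. Let $\tilde y_j$ be the outputs for $Q=I$ under the gains $a_0,\dots,a_{n-1},1,1,\dots$. For $j<n$,

$$\tilde y_{j+1}-y_{j+1}=(I-a_jG)(\tilde y_j-y_j)+y_{j+1}/\bar\tau.$$

Since $\|I-a_jG\|\le1$, it follows that $\|\tilde y_j-y_j\|\le n(1+h)/\bar\tau$ for $j\le n$. The error $r-\tilde y_j$ contracts afterwards, so

$$\sup_j\|\tilde y_j\|\le1+\max\{h,\varepsilon\}+n(1+h)/\bar\tau.$$

Proposition 1 bounds this peak from below by $1+h_c$. Therefore

$$n\ge\frac{q}{1-q}\cdot\frac{h_c-\max\{h,\varepsilon\}}{1+h}.$$

## 7. Long Trials

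We now drop contractivity and consider stable, causal, time-invariant loops. Let $G$ be the $N\times N$ lower-triangular Toeplitz matrix with symbol $g(\zeta)=\sum_{k\ge0}g_k\zeta^k$, where $\zeta$ is the delay. Assume that $g$ is nonconstant, has real coefficients, and is analytic near the closed unit disc. Assumption 2 means $0<g_0<2$.

Let $y_0=0$, and let $r$ consist of the first $N$ samples of a fixed, bounded, nonzero sequence. We compare three peaks $\Pi_N$ and associate a region $\Omega\subset\mathbb C$ with each.

| Case | Peak $\Pi_N$ | Region $\Omega$ |
|---|---|---|
| (a) | conventional ILC, $Q=qI$, $q\le1$ | disc $q\lvert1-w\rvert<1$ |
| (b) | least peak, $Q=I$ | half-plane $\operatorname{Re}w>0$ |
| (c) | least peak, $Q=qI$, $q<1$ | slit plane $\mathbb C\setminus(-\infty,-1/\bar\tau]$ |

**Proposition 9.** In each case, let $\sigma^*$ be the largest number in $(0,1]$ such that $g(\zeta)\in\Omega$ for all $|\zeta|<\sigma^*$. Then

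$$\lim_{N\to\infty}\Pi_N^{1/N}=1/\sigma^*.$$

If $g$ maps the closed unit disc into $\Omega$, then $\Pi_N$ is bounded in $N$.

*Proof.* By (2) and Propositions 1 and 4, $\Pi_N=\sup_\chi\|\chi(G)r\|$, where $\chi$ ranges over

$$qw\sum_{i<j}\big(q(1-w)\big)^i\ \ (j\ge0),\qquad 1-\exp(-tw)\ \ (t\ge0),\qquad \frac{\tau w}{1+\tau w}\ \ (0\le\tau\le\bar\tau),$$

respectively. Each family is uniformly bounded on compact subsets of its region.

*Upper bound.* The matrix $\chi(G)$ is Toeplitz with symbol $\chi\circ g$. If $g$ maps the disc $|\zeta|\le\sigma$ into $\Omega$, Cauchy's estimate gives $\Pi_N\le C\sum_{k<N}\sigma^{-k}$, with $C$ independent of $N$. Letting $\sigma\uparrow\sigma^*$ proves the upper bound. If the closed unit disc is mapped into $\Omega$, some $\sigma>1$ can be used, which proves boundedness.

*Lower bound.* The first nonzero sample of $y_\infty$ does not depend on $N$. This settles the case $\sigma^*=1$.

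Let $\sigma^*<1$. Then $g(\zeta_0)\notin\Omega$ for some $|\zeta_0|=\sigma^*$. Let $\hat r$ be the generating function of the reference, which has at most countably many zeros in the unit disc. By the open mapping theorem, there are points $\zeta$ arbitrarily close to $\zeta_0$ such that $\hat r(\zeta)\ne0$ and $w:=g(\zeta)$ satisfies, respectively,

$$q|1-w|>1,\qquad \operatorname{Re}w<0,\qquad w\in(-\infty,-1/\bar\tau).$$

Fix such a point with $|\zeta|<1$. We use the approximate eigenvector $v:=(1,\zeta,\dots,\zeta^{N-1})^T$, as in Reichel and Trefethen (1992). For $0\le k<N$, entry $k$ of $wv^T-v^TG$ is $\sum_{m\ge N-k}g_m\zeta^{m+k}$. Hence

$$|v^TGx-w\,v^Tx|\le C_g|\zeta|^N\|x\|,\qquad C_g:=\sum_mm|g_m|.\tag{15}$$

Put $b_N:=v^Tr$ and $\varepsilon_N:=C_g|\zeta|^N(\Pi_N+\|r\|)$. We show that $|b_N|\le C'\varepsilon_N$, with $C'$ independent of $N$.

(a) Let $\lambda:=q(1-w)$ and $\xi_j:=v^Ty_j$. By (15),

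$$|\xi_{j+1}-\lambda\xi_j-qwb_N|\le\varepsilon_N.$$

The sequence $\xi_j$ is bounded, and $\xi_0=0$. Weighting the terms by $\lambda^{-j-1}$ and summing gives $|qwb_N/(\lambda-1)|\le\varepsilon_N/(|\lambda|-1)$. Here $w\neq0$, because $|\lambda|>1$.

(b) The bounded function $\xi(t):=v^T\exp(-tG)r$ satisfies $|\dot\xi+w\xi|\le\varepsilon_N$. Integrating the derivative of $\exp(wt)\xi(t)$ over $[0,\infty)$ gives $|b_N|\le\varepsilon_N/|\operatorname{Re}w|$.

(c) Take $\tau:=-1/w<\bar\tau$ and $x:=r-\psi(\tau)$. Then $b_N=v^T(I+\tau G)x$ and $1+\tau w=0$, so (15) gives $|b_N|\le\tau\varepsilon_N$.

Since $b_N\to\hat r(\zeta)\ne0$, we conclude that $\liminf|\zeta|^N\Pi_N>0$. Letting $\zeta\to\zeta_0$ completes the proof. ∎

For scalar Q-filters, the results can be summarized as follows.

- Without forgetting, the least peak is that of $\phi$, and no deterministic online rule attains it on all loops.
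- With forgetting, the least peak is that of $\psi$ on $[0,\bar\tau]$, and Algorithm 1 succeeds at every level above it.
- For contractive loops, the largest-step rule is worst-case optimal with forgetting, up to the boundary case $\delta=0$. Without forgetting, it can deadlock.
- For time-invariant loops, the growth of the least peak is governed by a positive-real condition without forgetting, and by a Nyquist condition with it.

## 8. Examples

The table evaluates the margins of Proposition 7.

| Scheme | $\gamma=0.25$ | $\gamma=0.5$ | $\gamma=0.75$ |
|---|---|---|---|
| Conventional ILC, $Q=I$ | 25% | 50% | 75% |
| Original RAILC, $Q=I$ | 8.7% | 28.6% | 58.1% |
| Best schedule, $Q=I$ | 1.3% | 12.5% | 37.5% |
| Algorithm 2, all $q<1$ | 0 | 0 | 11.4% |

For instance, take the test loop with $\gamma=0.5$, $r=(1,1)^T$, $y_0=0$ and $y_{\max}=1.2$. The original rule chooses $a_0=0.8$ and then remains at $y_1=(0.4,1.2)^T$. Algorithm 2 converges safely for every $q<1$, even with $y_{\max}=1$. Its residual error is at most $(1-q)/(1-q/2)$.

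As a second example, consider proportional learning on a second-order lag,

$$g(\zeta)=\frac{\kappa}{(1-0.9\zeta)^2},\qquad 0<\kappa<2.$$

The largest phase of $g$ on $|\zeta|=\sigma$ is $2\arcsin(0.9\sigma)$. Without forgetting, Proposition 9 gives $\Pi_N^{1/N}\to0.9\sqrt2\approx1.27$. Every successful schedule thus has an exponentially large peak. Forgetting alone does not remove this growth when $q$ is close to one, since the disc in case (a) lies in $\operatorname{Re}w>1-1/q$.

On $|\zeta|\le1.05$, however, the phase of $g$ stays below $142^\circ$ in absolute value. There, $\tau g/(1+\tau g)$ is bounded uniformly in $\tau\ge0$. By Cauchy's estimate, the least peak with forgetting has a bound that is independent of both $N$ and $q<1$. Algorithm 1 is safe and successful for any $y_{\max}$ above that bound. The number of trials it needs depends on $N$ and $q$.

## 9. Conclusion

For noise-free linear plants with a stable unfiltered law and a scalar Q-filter, we have determined the least output peak that RAILC can achieve. Forgetting is usually introduced for robustness. Here it also lowers the achievable peak, makes that peak attainable online, and removes the deadlock of the largest-step rule under a sharp condition.

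For non-scalar Q-filters, Propositions 3 and 5 give sufficient conditions only. The lower bounds concern the laws (1) and (4), and do not cover references that leave the line through $y_j$ and $r$, such as a slowly growing amplitude. Trial-varying disturbances are not treated. They matter most for the non-contractive loops of Section 7, which can amplify them strongly.

## Appendix A. Slowly Varying Gains

The following is a version of the classical estimate of Desoer (1970).

**Lemma 1.** Let $A(a):=F(I-aG)$ satisfy $\rho(A(a))<1$ for all $a\in[0,1]$. There are $c>0$, $\lambda\in(0,1)$ and $\Delta_0>0$ with the following property. If a schedule satisfies $|a_{j+1}-a_j|\le\Delta\le\Delta_0$ for $k\le j<n$, then

$$\|y_n-y^*(a_n)\|\le c\lambda^{n-k}\|y_k-y^*(a_k)\|+c\Delta.$$

*Proof.* By compactness, the spectra of all $A(a)$ lie strictly inside one circle of radius less than one. Cauchy's integral formula then gives an integer $m$ with $\|A(a)^m\|\le1/4$ for all $a$. For small $\Delta_0$, every product of $m$ consecutive factors $A(a_j)$ has norm at most $1/2$. Every product of $i$ consecutive factors thus has norm at most $c_1\lambda^i$, with $\lambda=2^{-1/m}$ and a constant $c_1$.

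The equilibrium $y^*(a)=y_0+a(I-A(a))^{-1}FGe_0$ is Lipschitz on $[0,1]$. The deviation $z_j:=y_j-y^*(a_j)$ obeys

$$z_{j+1}=A(a_j)z_j+y^*(a_j)-y^*(a_{j+1}).$$

Unrolling this recursion and summing the geometric series proves the claim. ∎
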